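# A nonconvergence theorem for black-box methods for common solutions of variational inequalities and fixed point problems in $L_p$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Hilbert space, hybrid extragradient methods converge strongly to a fixed point of a nonexpansive mapping $S$ that also solves the variational inequality of a monotone Lipschitz mapping $A$, whenever such a point exists. We prove that this theorem has no counterpart in $L_p[0,1]$, or in $W_0^{1,p}$ with the gradient norm, for $1<p<\infty$, $p\ne2$. For one fixed affine monotone $A$, every deterministic or randomized method that uses finitely many values of $S$ per iteration fails on some solvable problem: almost surely, its iterates do not converge even weakly to a solution. If the solution is unique and a bound on its norm is known, weak convergence can be achieved, but strong convergence cannot. In the opposite direction, an outer approximation method with generally nonconvex subproblems converges strongly in every separable uniformly convex space satisfying Opial's condition. For the spaces $\ell_p(X)$, with $X$ separable and uniformly convex, Opial's condition is necessary and sufficient for a convergent method to exist.

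**Keywords** Variational inequality · Fixed point · Monotone mapping · Nonexpansive mapping · Hybrid method · Opial's condition

**Mathematics Subject Classification (2020)** 47J20 · 47H09 · 47J25 · 46B20

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$, and fix a nonempty closed convex set $C\subseteq E$. Recall that $A:C\to E^*$ is monotone when
$$\langle Ax-Ay,x-y\rangle\ge0,\quad\forall x,y\in C,$$
and that $S:C\to C$ is nonexpansive when
$$\|Sx-Sy\|\le\|x-y\|,\quad\forall x,y\in C.$$
Put
$$F(S)=\{x\in C:Sx=x\},\qquad \Omega_A=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Our subject is the problem
$$\text{find } x\in F(S)\cap\Omega_A. \tag{1}$$
The metric projection onto a closed convex set $K$ is written $P_K$. The exponent $p$ always lies in $(1,\infty)$.

In Hilbert spaces, problem (1) is well understood. Takahashi and Toyoda [20] gave a weakly convergent iteration for inverse strongly monotone $A$. Nadezhkina and Takahashi [14] obtained strong convergence for monotone Lipschitz $A$ by joining the extragradient method of Korpelevich [11] to a hybrid projection step. Ceng, Hadjisavvas and Wong then proved the following theorem.

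**Theorem 1** [7, Theorem 5] *Suppose that $E$ is a Hilbert space, $A$ is monotone and $L$-Lipschitz, $S$ is nonexpansive, and (1) has a solution. Starting from $x_0\in C$, put*
$$\begin{cases}
y_n=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_nAx_n),\\
z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nSP_C(x_n-\lambda_nAy_n),\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+(3-3\gamma_n+\alpha_n)b^2\|Ax_n\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}$$
*Here $0<a\le\lambda_n\le b<1/(2L)$, and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy $\alpha_n+\beta_n\le1$, $\alpha_n\to0$, $\liminf\beta_n>0$ and $3/4<\gamma_n\to1$. Then $x_n\to P_{F(S)\cap\Omega_A}x_0$ in norm.*

Monotone operators often act on $L_p$ or on a Sobolev space, and much work has gone into carrying such theorems to Banach spaces. The usual extensions change the problem. One line of work keeps $A$ monotone and replaces nonexpansive mappings by the relatively nonexpansive mappings of Matsushita and Takahashi [12]; see, for example, [15]. Another replaces monotone operators by accretive ones, which leads to a different variational inequality [1].

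For $A=0$, there are also hybrid methods that treat nonexpansive mappings themselves. They are due to Xu [21] and to Matsushita and Takahashi.

**Theorem 2** [13] *Suppose that $E$ is uniformly convex and smooth, with duality mapping $J$, that $C$ is bounded, and that $S$ is nonexpansive. Let $x_0\in C$, $t_n\in(0,1)$, $t_n\to0$, and*
$$\begin{cases}
C_n=\overline{\operatorname{co}}\,\{z\in C:\|z-Sz\|\le t_n\|x_n-Sx_n\|\},\\
Q_n=\{z\in C:\langle J(x_0-x_n),x_n-z\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}$$
*Then $x_n\to P_{F(S)}x_0$ in norm.*

A single step of this scheme uses the values of $S$ on all of $C$. This leaves the question whether problem (1) itself can be solved, in a space as regular as $L_p$, with finitely many evaluations per step.

We show that it cannot. Take $E=C=L_p[0,1]$ with $p\neq2$, and let $Ax$ be the constant function $\int_0^1x(t)\,dt-1$. Then (1) reads
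$$\text{find } x\in L_p[0,1]\text{ such that } Sx=x\text{ and }\int_0^1x(t)\,dt=1. \tag{2}$$
Each condition is easy on its own. The second describes a known hyperplane, and Halpern's iteration converges strongly to a solution of the first [18]. Nevertheless, every method that uses finitely many values of $S$ per iteration fails to converge, even weakly, to a solution of some solvable instance of (2). The method may use unlimited memory, arbitrary auxiliary computations and randomization. The same holds in $W_0^{1,p}$, and in a separable infinite-dimensional Hilbert space after a suitable arbitrarily small change of norm (Theorems 5 and 8).

The obstruction is the failure of Opial's condition. In a separable uniformly convex space satisfying this condition, we give a method that converges strongly to the nearest solution (Theorem 6). For $\ell_p$-sums of copies of a separable uniformly convex space, the two results yield an exact characterization (Theorem 7). We do not claim that Opial's condition is necessary in every uniformly convex space.

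Familiar counterexamples, from Hundal's [10] to the recent one of Bauschke and Tung [2], show that a particular weakly convergent algorithm need not converge in norm. To our knowledge, no earlier result excludes all methods for (1) in a uniformly convex space.

Our proof draws on three known ideas. The first is Opial's observation [17] that oscillating sequences in $L_p$ can have a weak limit different from their asymptotic center; see also [19]. The second is Bruck's use of convex combinations of nonexpansive mappings [6]. The third is the technique of forcing an algorithm to change its answer infinitely often, as in lower bounds for the solvability complexity index [3]. The new ingredient is a family of nonexpansive mappings whose fixed point sets can be enlarged, by a prescribed amount in terms of a given functional, without changing any value already observed.

Section 2 defines methods and collects the tools. Section 3 contains the nonconvergence theorem and its converse. Section 4 treats concrete spaces, the gap between weak and strong convergence, and algorithms that are given a complete program for $S$.

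## 2 Preliminaries

If $A$ is monotone and continuous, Minty's lemma says that for $x\in C$,
$$x\in\Omega_A\iff\langle Ay,y-x\rangle\ge0,\quad\forall y\in C. \tag{3}$$
In particular, $\Omega_A$ is closed and convex. For $\Phi\in E^*\setminus\{0\}$ we put
$$A_\Phi x=(\Phi(x)-1)\Phi .$$
This mapping is affine, monotone and Lipschitz. When $C=E$, its solution set is the hyperplane $\{\Phi=1\}$.

We use the following standard facts.

**Proposition 3** *Let $E$ be uniformly convex and let $S:C\to C$ be nonexpansive.*

(i) *The set $F(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$* [4].

(ii) *If $F(S)\ne\emptyset$, then $z_n-Sz_n\to0$ along every orbit $\{z_n\}$ of $(I+S)/2$* [5].

(iii) *For a bounded sequence $\{w_n\}$, the function $y\mapsto\limsup_n\|w_n-y\|$ has exactly one minimizer on $E$, called the asymptotic center* [9].

(iv) *Let $K$ be nonempty, closed and convex. If $\limsup_n\|x_n-x_0\|\le\operatorname{dist}(x_0,K)$ and all weak cluster points of $\{x_n\}$ lie in $K$, then $x_n\to P_Kx_0$ in norm.*

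Part (iv) follows from weak lower semicontinuity of the norm and the Kadec–Klee property. We also use Day's theorem [8] that $\ell_p(X)$ and $L_p([0,1];X)$ are uniformly convex when $X$ is.

A space satisfies *Opial's condition* if $w_n\rightharpoonup w$ and $y\ne w$ imply
$$\liminf_n\|w_n-w\|<\liminf_n\|w_n-y\|.$$
Hilbert spaces and $\ell_p$ satisfy it, whereas $L_p[0,1]$ with $p\neq2$ does not [17].

We next specify the algorithms under consideration. Fix $E$ and $C$. A *deterministic method* assigns to every pair $(A,S)$, with $A$ monotone and continuous and $S$ nonexpansive, a sequence of iterates $\{x_n\}\subset E$ and a sequence of test points $\{y_n\}\subset C$. The only requirement is:

(M) If $(A',S')$ takes the same values as $(A,S)$ at the test points $y_0,\dots,y_{n-1}$ of $(A,S)$, then the two pairs have the same iterate $x_n$.

Every algorithm that makes finitely many adaptive evaluations per iteration has this form. Insert dummy evaluations so that each iteration contains at least one, and let $x_n$ be the latest iterate available after $n$ evaluations. Repeating iterates does not affect convergence. If the algorithm breaks down or never finishes an iteration, as it may on an unsolvable problem, its latest iterate is repeated forever.

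Resolvent steps are also covered. For $\lambda>0$, the equation $z+\lambda(z-Sz)=x$ has a unique solution $z$, and we count $z$ as a test point. Any nonexpansive $S'$ with $S'z=Sz$ gives the same solution.

A *randomized method* is a family of deterministic methods indexed by $\omega\in[0,1]$, such that $x_n$ and $y_n$ are Borel functions of $\omega$ for each pair $(A,S)$. The probability $\mathbb P$ is Lebesgue measure. Every deterministic method is a randomized method that ignores $\omega$.

Finally, call a bounded sequence $\{u_n\}$ in a Banach space $Y$ *hidden* if, for every $y\in Y$,
$$\|y-u_n\|\ge\|u_n\|\quad\text{for all sufficiently large } n. \tag{4}$$
This is a form of convergence to zero in the sense of asymptotic centers; compare [19]. Scalar multiples of hidden sequences are hidden.

**Lemma 4** *Suppose that $\tau(y)=\lim_n\|w_n-y\|$ exists and is finite for every $y\in Y$, and that $0$ is the only minimizer of $\tau$. If $a_n\to1$, then $\{a_nw_n\}$ is hidden.*

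*Proof* For $y\ne0$ we have $\|y-a_nw_n\|-\|a_nw_n\|\to\tau(y)-\tau(0)>0$. For $y=0$, (4) is an equality. □

## 3 The main results

We regard each summand $Y_k$ of an $\ell_p$-sum as a subspace of the sum, and write $\pi_k$ for the coordinate projection.

**Theorem 5** *Let $E$ be a closed subspace of the $\ell_p$-sum of Banach spaces $Y_0,Y_1,Y_2,\dots$, and let $\Phi\in E^*$. Assume that for every $k\ge1$ there is a sequence $\{u^k_n\}_{n\ge1}\subset E\cap Y_k$, hidden in $Y_k$, with $\Phi(u_n^k)=1$ for all $n$. Take $C=E$ and $A=A_\Phi$. Then there is $R>0$ such that the following statements hold for every randomized method.*

(a) *There is a nonexpansive $S:E\to E$ such that $F(S)\cap\Omega_A$ is a nonempty subset of $\{\|x\|\le R\}$ and, almost surely, the iterates do not converge weakly to a point of $F(S)\cap\Omega_A$.*

(b) *There is a nonexpansive $S:E\to E$ such that $F(S)\cap\Omega_A=\{x^*\}$ with $\|x^*\|\le R$ and, almost surely, the iterates do not converge strongly to $x^*$.*

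*Proof* We first fix notation. Let $G$ be a countably infinite set and let $K=G\times\{0,1\}\times\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. Relabel the summands $Y_1,Y_2,\dots$ by the disjoint union $\Lambda=G\cup K$. Choose positive numbers $c_k$, $k\in K$, such that
$$c_{(g,0,m)}=c_{(g,1,m)},\qquad\sum_{k\in K}c_k=2,\qquad\rho:=\sum_{k\in K}c_k\sup_n\|u_n^k\|<\infty. \tag{5}$$
This is achieved by taking sufficiently small numbers and normalizing their sum. Put $R=1+\rho$. Also fix numbers $\theta_k>0$ with $\sum_{k\in K}\theta_k=1$.

For $g\in G$, the sequence $\{u_n^g\}$ is not constant, by (4). Taking a multiple of the difference of two distinct terms, we obtain
$$v_g\in E\cap Y_g,\qquad v_g\ne0,\qquad\Phi(v_g)=0.$$
The norms of the $v_g$ will be prescribed in Steps 6 and 7. By the Hahn–Banach theorem there is $\psi_g\in E^*$, depending only on the component $\pi_gx$, such that $\psi_g(v_g)=1$ and $\|\psi_g\|=1/\|v_g\|$.

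A *configuration* is a family $v=(v_k)_{k\in K}$ with
$$v_k\in\{0\}\cup\{c_ku_n^k:n\ge1\}.$$
An index $k$ is *active* if $v_k\ne0$. In that case $\Phi(v_k)=c_k$. We write
$$\chi_1(s)=s,\qquad\chi_0(s)=1-s.$$

*Step 1.* We associate a nonexpansive mapping $S_v:E\to E$ with each configuration $v$.

Put $r_i=\|v_i\|$ for $i\in\Lambda$. Define $U:E\to\ell_p(\Lambda)$ and $V:\ell_p(\Lambda)\to E$ by
$$(Ux)_i=\big(r_i-\|\pi_ix-v_i\|\big)^+,\qquad Vt=\sum_{i:\,r_i>0}\frac{t_i}{r_i}\,v_i.$$
We have $U0=0$ and $|(Ux)_i-(Uy)_i|\le\|\pi_i(x-y)\|$. Hence $U$ is well defined and nonexpansive. The mapping $V$ is linear with norm at most one, because the $v_i$ lie in different summands. It takes values in $E$ because $E$ is closed.

For $k=(g,\sigma,m)\in K$, consider the half-space
$$H_k=\{t\in\ell_p(\Lambda):t_k\le r_k\chi_\sigma(t_g/r_g)\}.$$
It contains $0$ and involves only the coordinates $t_g,t_k$. In the plane of these coordinates, with the $\ell_p$ norm, its boundary is a line $a+\mathbb Re$ with $\|e\|=1$. Let $f$ be the norm-one functional on this plane with $f(e)=1$. Then
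$$\xi\mapsto a+f(\xi-a)e$$
is a nonexpansive retraction of the plane onto the line.

Set $T_kt=t$ for $t\in H_k$. For $t\notin H_k$, define $T_kt$ by applying this retraction to $(t_g,t_k)$ and keeping the other coordinates. The two definitions agree on the boundary of $H_k$, and each is nonexpansive on its closed half-space. Splitting a segment where it crosses the boundary shows that $T_k$ is nonexpansive on $\ell_p(\Lambda)$. Clearly $F(T_k)=H_k$.

Now put
$$M=\sum_{k\in K}\theta_kT_k,\qquad S_v=VMU.$$
Since $\|T_kt\|\le\|t\|$, the series converges. Both $M$ and $S_v$ are nonexpansive and fix $0$. If $Mt=t$, then $t$ is a convex combination, with positive weights, of the points $T_kt$ of norm at most $\|t\|$. Strict convexity of $\ell_p$ forces $T_kt=t$ for every $k$. Thus
$$F(M)=\bigcap_{k\in K}H_k. \tag{6}$$

*Step 2.* Let $v'$ be obtained from $v$ by activating a possibly infinite set $K'$ of inactive indices. We show that
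$$\|\pi_kx-v'_k\|\ge\|v'_k\|\quad\forall k\in K'\qquad\Longrightarrow\qquad S_{v'}x=S_vx. \tag{7}$$

Use primes for the mappings associated with $v'$. The hypothesis gives $U'x=Ux=:t$ and $t_k=0$ for $k\in K'$. Since $0\le t_g\le r_g$ for all $g$, the point $t$ lies in both $H_k$ and $H'_k$ for $k\in K'$. So $T_kt=T'_kt=t$ for these $k$. For the other indices, $T_k=T'_k$. Hence $M't=Mt$.

A coordinate $k\in K$ can be changed only by $T_k$. Therefore $(Mt)_k=0$ for $k\in K'$, and $V'M't=VMt$. This proves (7).

*Step 3.* We determine $F(S_v)$ and $F(S_v)\cap\Omega_A$.

Let $x=S_vx$, and put $t=Ux$ and $\tilde t=Mt$. Then $x=V\tilde t$, so for every $i\in\Lambda$,
$$t_i=\big(r_i-|\tilde t_i-r_i|\big)^+\le|\tilde t_i|.$$
This formula also holds when $r_i=0$. Equality occurs only if $0\le\tilde t_i\le r_i$, and then $t_i=\tilde t_i$. Since $\|\tilde t\|\le\|t\|$, equality must occur in every coordinate. Hence $t=Mt$ and $x=Vt$.

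Conversely, if $t\in F(M)$ and $0\le t_i\le r_i$ for all $i$, then $UVt=t$, so $Vt\in F(S_v)$. By (6), the set $F(S_v)$ therefore consists of the convergent sums
$$x=\sum_{g\in G}s_gv_g+\sum_{k\text{ active}}s_kv_k,\qquad 0\le s_g\le1,\quad0\le s_{(g,\sigma,m)}\le\chi_\sigma(s_g). \tag{8}$$
For such a point, $\psi_g(x)=s_g$. Moreover, (5) and $\chi_0+\chi_1=1$ give
$$\Phi(x)=\sum_{k\text{ active}}c_ks_k\le\sum_{k=(g,\sigma,m)\in K}c_k\chi_\sigma(s_g)=1. \tag{9}$$
Thus $x\in\Omega_A$ if and only if, for every $k=(g,\sigma,m)$,
$$s_k=\chi_\sigma(s_g)\ \text{ if $k$ is active},\qquad\chi_\sigma(s_g)=0\ \text{ if $k$ is inactive}. \tag{10}$$

*Step 4.* We describe a construction in stages that controls the solution set.

Enumerate $K$, and start from the configuration $v^1=0$. At stage $n\ge1$, a *signal* $\sigma_n(g)\in\{0,1\}$ is chosen for each $g\in G$. Among the first $n$ elements of $K$, we then activate every inactive index $(g,\sigma,m)$ with $\sigma=\sigma_n(g)$. Any admissible nonzero vectors may be used, and they are never changed afterwards. This gives $v^{n+1}$. Let $v$ be the limiting configuration, and put
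$$S_n=S_{v^n},\qquad S=S_v.$$

If $\sigma_n(g)=\sigma$ for infinitely many $n$, then all indices $(g,\sigma,m)$ are active in $v$. Otherwise, only finitely many of them are active. Consequently, (10) imposes no restriction on $s_g$ when $\{\sigma_n(g)\}$ diverges. When $\sigma_n(g)\to\sigma$, it imposes exactly the restriction $\chi_{1-\sigma}(s_g)=0$, that is, $s_g=\sigma$.

It follows that $x\mapsto(\psi_g(x))_{g\in G}$ is a bijection from $F(S)\cap\Omega_A$ onto the set of families $(s_g)\in[0,1]^G$ satisfying
$$\sum_g\|s_gv_g\|^p<\infty,\qquad s_g=\lim_n\sigma_n(g)\ \text{ whenever this limit exists}. \tag{11}$$
If the sum in (11) is at most one, then $\|x\|\le1+\rho=R$, by (5) and (8).

*Step 5.* We choose the activated vectors so that the method eventually fails to notice them.

At stage $n$, run the given method on $(A,S_n)$. Denote its first $n$ test points by $y^n_0,\dots,y^n_{n-1}$ and its $n$th iterate by $z_n$. The signals $\sigma_n(g)$ will be defined from probabilities of events involving $z_1,\dots,z_n$. Thus the signals and the configurations do not depend on $\omega$.

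For each of the finitely many indices $k$ activated at stage $n$, we take $v_k=c_ku^k_\nu$, with $\nu$ still to be chosen. Let $\Delta_n$ be the event that
$$\|\pi_ky^l_i-v_k\|<\|v_k\|$$
for one of these $k$ and some $0\le i<l\le n$. For each fixed $\omega$, (4) shows that this does not happen when $\nu$ is large. By dominated convergence, we can choose $\nu$ so that $\mathbb P(\Delta_n)\le2^{-n}$.

By the Borel–Cantelli lemma, for almost every $\omega$ there is $n_0$ such that $\omega\notin\Delta_n$ for all $n\ge n_0$. Let $l\ge n_0$. Every index that is active in $v$ but not in $v^l$ was activated at a stage $n\ge l$. Hence (7) gives
$$Sy_i^l=S_ly_i^l,\qquad0\le i<l.$$
Let $\{x_n\}$ be the iterates of the method on $(A,S)$. Property (M) now yields
$$x_n=z_n\quad\text{for all sufficiently large $n$, almost surely}. \tag{12}$$

For the last two steps, let $B_1,B_2,\dots$ enumerate the dyadic subintervals of $[0,1]$, and let $\mathbb P_j$ be conditional probability given $B_j$. By Lebesgue's density theorem, every event $\Gamma$ satisfies
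$$\sup_j\mathbb P_j(\Gamma)<1\quad\Longrightarrow\quad\mathbb P(\Gamma)=0. \tag{13}$$

*Step 6.* We prove (a).

Identify $G$ with $\mathbb N$ and take $\|v_g\|=2^{-g}$. Set $\sigma_0(g)=0$. At stage $n$, put $\sigma_n(g)=1-\sigma_{n-1}(g)$ if
$$\mathbb P_g\big(|\psi_g(z_n)-\sigma_{n-1}(g)|<1/3\big)>2/3,$$
and put $\sigma_n(g)=\sigma_{n-1}(g)$ otherwise. By Step 4, solutions exist and have norm at most $R$.

Let $\Gamma$ be the event that, for every $g$, the sequence $\{\psi_g(z_n)\}$ converges, with limit $\lim_n\sigma_n(g)$ whenever the latter exists. By (11) and (12), weak convergence of $\{x_n\}$ to a solution implies $\Gamma$, outside a null set. Fix $g$.

Suppose that $\sigma_n(g)=\sigma$ for all large $n$. For all large $n$, the event $|\psi_g(z_n)-\sigma|<1/3$ then has $\mathbb P_g$-probability at most $2/3$. On $\Gamma$, this event occurs for all large $n$. Fatou's lemma gives $\mathbb P_g(\Gamma)\le2/3$.

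Suppose instead that the signal changes infinitely often. Then each of the events
$$\{\psi_g(z_n)<1/3\text{ infinitely often}\},\qquad\{\psi_g(z_n)>2/3\text{ infinitely often}\}$$
has $\mathbb P_g$-probability at least $2/3$. Their intersection has $\mathbb P_g$-probability at least $1/3$ and is disjoint from $\Gamma$. Again $\mathbb P_g(\Gamma)\le2/3$.

By (13), $\mathbb P(\Gamma)=0$. This proves (a).

*Step 7.* We prove (b).

Identify $G$ with $\mathbb N^2$ and take $\|v_{(j,i)}\|=2^{-j}$. For each $j$, set $i_0(j)=1$. At stage $n$, put $i_n(j)=i_{n-1}(j)+1$ if
$$\mathbb P_j\big(\psi_{(j,i_{n-1}(j))}(z_n)>1/2\big)>1/2,$$
and put $i_n(j)=i_{n-1}(j)$ otherwise. Let $\sigma_n(j,i)=1$ exactly when $i=i_n(j)$.

Every signal is eventually constant. For each $j$, at most one $i$ has limiting signal $1$. By Step 4 there is exactly one solution $x^*$, and $\|x^*\|\le R$. Let $\Gamma$ be the event $\|z_n-x^*\|\to0$, and fix $j$.

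If $i_n(j)=i$ for all large $n$, then $\psi_{(j,i)}(x^*)=1$, while $\mathbb P_j(\psi_{(j,i)}(z_n)>1/2)\le1/2$ for all large $n$. Fatou's lemma gives $\mathbb P_j(\Gamma)\le1/2$.

If $i_n(j)\to\infty$, then $\psi_{(j,i)}(x^*)=0$ for all $i$. Since $\|\psi_{(j,i)}\|=2^j$, we have
$$\mathbb P_j\big(\|z_n-x^*\|>2^{-j-1}\big)>1/2$$
for infinitely many $n$. Again $\mathbb P_j(\Gamma)\le1/2$.

Relations (12) and (13) complete the proof of (b). □

Under Opial's condition, the conclusion of Theorem 1 can be recovered. The following method evaluates $A$ and $S$ once per step. Its auxiliary problems involve no further values of these mappings, but are in general nonconvex.

**Theorem 6** *Let $E$ be separable and uniformly convex and satisfy Opial's condition. Let $A$ be monotone and continuous, let $S$ be nonexpansive, and suppose that (1) has a solution. Fix $x_0\in C$ and a dense sequence $\{y_n\}_{n\ge0}$ in $C$. Put $C_0=C$ and*
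$$\begin{cases}
C_{n+1}=\{z\in C_n:\|Sy_n-z\|\le\|y_n-z\|,\ \langle Ay_n,y_n-z\rangle\ge0\},\\[2pt]
x_{n+1}\in C_{n+1},\quad\|x_{n+1}-x_0\|\le\operatorname{dist}(x_0,C_{n+1})+\dfrac1{n+1}.
\end{cases}$$
*Then the sets $C_n$ are nonempty, and $x_n\to P_{F(S)\cap\Omega_A}x_0$ in norm.*

*Proof* By (3) and nonexpansiveness, every $C_n$ contains the closed convex set $F(S)\cap\Omega_A$. Hence
$$\limsup_n\|x_n-x_0\|\le\operatorname{dist}(x_0,F(S)\cap\Omega_A).$$
Let $x_{n_j}\rightharpoonup w$, so that $w\in C$. For each $i$, we have $x_{n_j}\in C_{i+1}$ for all large $j$. Thus, for $y=y_i$,
$$\langle Ay,y-w\rangle\ge0,\qquad\liminf_j\|x_{n_j}-Sy\|\le\liminf_j\|x_{n_j}-y\|.$$
By continuity and density, both inequalities hold for every $y\in C$. The first gives $w\in\Omega_A$. The second, with $y=w$, gives $Sw=w$ by Opial's condition. Proposition 3(iv) finishes the proof. □

Together, Theorems 5 and 6 give a characterization.

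**Theorem 7** *Let $X$ be separable and uniformly convex, and let $E=\ell_p(X)$. The following statements are equivalent.*

(i) *$X$ satisfies Opial's condition.*

(ii) *For every nonempty closed convex $C\subseteq E$ and $x_0\in C$, some deterministic method converges strongly to $P_{F(S)\cap\Omega_A}x_0$ for all monotone continuous $A$ and nonexpansive $S$ such that (1) has a solution.*

(iii) *For $C=E$ and every $\Phi\in E^*\setminus\{0\}$, some randomized method converges weakly to a solution with positive probability for every nonexpansive $S$ such that $F(S)\cap\Omega_{A_\Phi}\ne\emptyset$.*

*Proof* We repeatedly use the following consequence of diagonal selection. A bounded sequence $\{w_n\}$ in a separable space has a subsequence along which $\lim\|w_n-y\|$ exists for every $y$.

(i)$\Rightarrow$(ii). The space $E$ is separable and uniformly convex. By Theorem 6, with $x_{n+1}$ selected by any fixed rule, it suffices to check the known fact that $E$ inherits Opial's condition.

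Let $w_n\rightharpoonup0$ in $E$, and let $y\ne0$. Pass to a subsequence that realizes $\liminf\|w_n-y\|$ and along which all the limits
$$\tau(z)=\lim_n\|w_n-z\|,\qquad\tau_k(\xi)=\lim_n\|\pi_kw_n-\xi\|$$
exist. For finitely supported $z$,
$$\tau(z)^p-\tau(0)^p=\sum_k\big(\tau_k(\pi_kz)^p-\tau_k(0)^p\big).$$
By (i), each term is nonnegative, and is positive when $\pi_kz\ne0$. Applying this to the truncations of $y$ and using continuity of $\tau$, we obtain $\tau(y)>\tau(0)$, as required.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $X$ fails Opial's condition. After passing to a subsequence, we have $w_n\rightharpoonup w$ in $X$, the limit $\tau(y)=\lim\|w_n-y\|$ exists for all $y$, and $\tau(w')\le\tau(w)$ for some $w'\ne w$. By Proposition 3(iii), $\tau$ has a unique minimizer $z$, and necessarily $z\ne w$.

Choose $\phi\in X^*$ with $\phi(w-z)=1$. Discarding finitely many terms, put
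$$u_n=\frac{w_n-z}{\phi(w_n-z)}.$$
By Lemma 4 this sequence is hidden, and $\phi(u_n)=1$. Let $\Phi(x)=\sum_{k\ge1}2^{-k}\phi(\pi_kx)$, and let $u_n^k$ be $2^ku_n$ placed in the $k$th summand. Theorem 5(a), with $Y_0=\{0\}$, contradicts (iii). □

## 4 Applications

We first verify the hypothesis of Theorem 5 in concrete spaces.

**Theorem 8** *Both conclusions of Theorem 5 hold in each of the following cases.*

(i) *$E=L_p[0,1]$, $p\neq2$, and $\Phi(x)=\int_0^1x$.*

(ii) *$E=L_2([0,1];\ell_r^2)$, where $\ell_r^2$ is the plane with the $\ell_r$ norm, $1<r<\infty$, $r\ne2$, and $\Phi$ is a suitable functional.*

(iii) *$E=W_0^{1,p}(D)$ with norm $(\int_D|\nabla x|^p)^{1/p}$, where $p\ne2$ and $D\subset\mathbb R^d$ is nonempty, bounded and open, and $\Phi(x)=\int_Dx$.*

*Proof* We treat (i) and (ii) together by writing $E=L_p([0,1];Z)$, with $p=2$ in case (ii). We need $\zeta_1,\zeta_2,\zeta_3\in Z$ such that
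$$\zeta_1+\zeta_2+\zeta_3\ne0,\qquad\sum_{i=1}^3\|z-\zeta_i\|^p>\sum_{i=1}^3\|\zeta_i\|^p\quad\forall z\ne0. \tag{14}$$
By strict convexity, the second condition holds if the derivative of its left side vanishes at $z=0$.

In case (i), take
$$\mu=\frac{2^{1/(p-1)}-2}{3}\ne0,\qquad(\zeta_1,\zeta_2,\zeta_3)=\mu^{-1}\big(2^{1/(p-1)},-1,-1\big). \tag{15}$$
These numbers have mean one, and the derivative in question is a multiple of $2-1-1=0$.

In case (ii), the gradient $J$ of $\frac12\|\cdot\|_r^2$ is an odd bijection of the plane. It is not additive, since otherwise $\|z\|_r^2=\langle Jz,z\rangle$ would satisfy the parallelogram law. Thus $J^{-1}$ is not additive either. So there are three vectors with $\sum J\zeta_i=0$ and $\sum\zeta_i\ne0$, which gives (14).

Choose $\phi\in Z^*$ with $\phi(\zeta_1+\zeta_2+\zeta_3)=3$, and put $\Phi(x)=\int_0^1\phi(x(t))\,dt$. In case (i), this is the stated functional. Let $h$ be the $1$-periodic function equal to $\zeta_1,\zeta_2,\zeta_3$ on the successive thirds of $[0,1)$. Put $Y_0=\{0\}$ and, for $k\geq1$,
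$$I_k=(2^{-k},2^{1-k}],\qquad Y_k=L_p(I_k;Z),\qquad u_n^k(t)=2^kh(2^kn!\,t)\mathbf 1_{I_k}(t). \tag{16}$$
The interval $I_k$ consists of whole periods of $h(2^kn!\,t)$, so $\Phi(u_n^k)=1$.

Recall the periodic form of the Riemann–Lebesgue lemma: for $f\in L_1(\mathbb R)$ and bounded measurable $1$-periodic $b$,
$$\int f(t)b(\nu t)\,dt\longrightarrow\int_0^1b\cdot\int f\qquad(\nu\to\infty). \tag{17}$$
Applying it to the indicators of the three thirds gives, for $y\in Y_k$,
$$\|y-u_n^k\|^p\longrightarrow\frac13\int_{I_k}\sum_{i=1}^3\|y(t)-2^k\zeta_i\|^p\,dt.$$
By (14), the right side is minimal only at $y=0$. Lemma 4 shows that $\{u_n^k\}$ is hidden, and Theorem 5 applies.

For (iii), choose disjoint open balls $D_1,D_2,\dots$ in $D$, and let $D_0$ be the rest of $D$. The gradient identifies $E$ with a closed subspace of the $\ell_p$-sum of the spaces $Y_k=L_p(D_k;\mathbb R^d)$.

Fix $k\ge1$ and $w\in C_c^\infty(D_k)$ with $\int w=1$. Using the scalar function $h$ from case (i), put
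$$w_n(t)=\int_0^{w(t)}h(n\xi)\,d\xi.$$
Then $w_n\in E\cap Y_k$ and $\nabla w_n=h(nw)\nabla w$ almost everywhere. Since $h$ has mean one, $w_n\to w$ uniformly, and $\Phi(w_n)\to1$.

On the set $\{\nabla w\neq0\}$, preimages under $w$ of null sets are null, by the implicit function theorem. Thus $w$ carries absolutely continuous measures on this set to absolutely continuous measures on $\mathbb R$, and (17) applies to their densities. On $\{\nabla w=0\}$ there is no oscillation. Hence, for $y\in Y_k$,
$$\|y-\nabla w_n\|^p\longrightarrow\frac13\int_{D_k}\sum_{i=1}^3|y(t)-\zeta_i\nabla w(t)|^p\,dt.$$
For each $e\in\mathbb R^d$, the strictly convex function $\eta\mapsto\sum_i|\eta-\zeta_ie|^p$ has zero gradient at $0$, by (15). The limit is therefore minimal only at $y=0$. By Lemma 4, the vectors $w_n/\Phi(w_n)$, for large $n$, form the required hidden sequence. □

The space in (ii) is uniformly convex and uniformly smooth, and its norm is arbitrarily close to a Hilbert norm when $r$ is close to $2$. Monotonicity and Lipschitz continuity of $A$ are unaffected by an equivalent change of norm. So Theorem 1 cannot be recovered by any method once nonexpansiveness is measured in this slightly different norm.

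In each case of Theorem 8, one mapping $S$ defeats any prescribed countable collection of methods. To see this, apply Theorem 5 to the randomized method that runs the $j$th member with probability $2^{-j}$. Also, by (9), the solutions in our examples are exactly the maximizers of $\Phi$ on $F(S)$. Thus no method in these spaces can maximize this linear functional over the fixed point set of every nonexpansive mapping for which the maximum is attained.

The next result shows what remains possible without Opial's condition.

**Proposition 9** *Let $E$ be separable and uniformly convex.*

(i) *For each $x_0\in C$, some deterministic method converges strongly to $P_{F(S)}x_0$ whenever $F(S)\ne\emptyset$.*

(ii) *For each $R>0$, some deterministic method converges weakly to the solution of (1) whenever this solution exists, is unique and has norm at most $R$.*

*Proof* Let $\{a_i\}_{i\ge1}$ be dense in $C$.

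For (i), iterate $(I+S)/2$ from each $a_i$, $i\le n$, until reaching a point $a_{i,n}$ with $\|a_{i,n}-Sa_{i,n}\|\le1/n$. This takes finitely many evaluations, by Proposition 3(ii). Let $x_n$ be the first of these points nearest to $x_0$. For $q=P_{F(S)}x_0$, we have $\|a_{i,n}-q\|\le\|a_i-q\|$. Density gives $\limsup\|x_n-x_0\|\le\|q-x_0\|$, and Proposition 3(i), (iv) yields $x_n\to q$.

For (ii), let $x_n$ be the first $a_i$ satisfying
$$\|a_i\|<R+1,\qquad\|a_i-Sa_i\|<1/n,\qquad\langle Aa_j,a_i-a_j\rangle<1/n\quad(j\le n).$$
Every point of $C$ sufficiently near the solution satisfies these inequalities, so the search ends. The sequence $\{x_n\}$ is bounded. By Proposition 3(i), density and (3), each of its weak cluster points is the unique solution. □

Part (i) shows that the obstruction comes from combining the variational inequality with the fixed point problem. Part (ii), together with Theorem 8, exhibits a class of problems in $L_p$, $p\ne2$, that admits a weakly convergent method but no strongly convergent one. On this class, no hybrid, Halpern or viscosity modification can upgrade weak convergence to strong convergence.

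One might hope to escape Theorem 5 by using a formula for $S$ instead of its values. For algorithms that run on a computer, this does not help.

A *rational step function* has finitely many rational breakpoints and rational values. A sequence in $L_p[0,1]$ is *computable* if a program, given $n$ and $j$, returns a rational step function within $2^{-j}$ of its $n$th term. A nonexpansive $S$ is *computable* if a program, given a rational step function $x$ and $j$, returns a rational step function within $2^{-j}$ of $Sx$. See Neumann [16] for the computability theory of the fixed point problem alone.

**Theorem 10** *For every rational $p\in(1,\infty)\setminus\{2\}$, there is a computable nonexpansive mapping $S$ of $L_p[0,1]$ such that (2) has a solution, but no computable sequence converges weakly to a solution.*

*Proof* We use Steps 1–4 of the proof of Theorem 5 with the sequences (16). Take $G=\mathbb N$, and choose the relabeling, the enumeration of $K$, and the numbers $c_k,\theta_k$ computably. Write $I_g$ for the interval with label $g$. Let $v_g$ equal $1$ and $-1$ on its two halves, and put $\psi_g(x)=|I_g|^{-1}\int xv_g$. Since $\sum_g\|v_g\|^p\le1$, solutions exist by (11).

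Enumerate the programs that print finite or infinite lists of rational step functions. Let $z_{g,n}$ be the last function printed by program $g$ within $n$ steps, or $0$ if there is none. Starting from $\sigma_0(g)=0$, change the signal at stage $n$ exactly when
$$|\psi_g(z_{g,n})-\sigma_{n-1}(g)|<1/3. \tag{18}$$
This is a comparison of rational numbers. An index $k$ activated at stage $n$ receives the vector $c_ku_n^k$. The configurations $v^n$ can therefore be computed.

Let $x$ be a rational step function whose breakpoints have denominators at most $N$. For $n\ge N$, it is constant on each period of $u_n^k$. By (14),
$$\|\pi_kx-c_ku_n^k\|\ge\|c_ku_n^k\|.$$
Hence $Sx=S_Nx$, by (7).

For the configuration $v^N$, the vector $Ux$ is supported on a finite set that can be computed. Indeed, only finitely many indices are active, and $(Ux)_g=0$ whenever $x$ is constant on $I_g$. The mappings $T_k$ with inactive $k$ fix $Ux$. Each remaining $T_k$ subtracts the positive part of an affine function times a fixed vector, with computable coefficients. Thus $S_Nx$ is given by a finite formula that can be evaluated to any accuracy, and $S$ is computable.

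Suppose that a computable sequence converges weakly to a solution $x^*$. Approximating its $n$th term within $2^{-n}$, we obtain a program $g$ whose printed sequence also converges weakly to $x^*$. Then $\psi_g(z_{g,n})\to\psi_g(x^*)$.

The signal $\sigma_n(g)$ cannot change infinitely often, since $\psi_g(z_{g,n})$ would then be infinitely often below $1/3$ and infinitely often above $2/3$. So it has a limit $\sigma$, and $\psi_g(x^*)=\sigma$ by (11). But then (18) holds for all large $n$, and the signal changes again. This is a contradiction. □

For $p=2$ there is no such example. Halpern's iteration for $\frac12(S+P_{\Omega_A})$ is computable and converges strongly to a solution of (2) [18].

Finally, Theorem 6 gives no estimate for the residuals. Already in $\ell_p$, no deterministic method has an estimate tending to zero that depends only on the Lipschitz constant of $A$ and a bound on a solution.

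**Proposition 11** *Let $E=C=\ell_p$, $p\ne2$. There is $R_p>0$ such that, for every $N\ge1$, some norm-one functional $\Phi$ has the following property. For $A=A_\Phi$ and every deterministic method, there is a linear nonexpansive $S$ for which (1) has a solution of norm at most $R_p$, while*
$$\|x_N-Sx_N\|+\|Ax_N\|\ge1.$$

*Proof* Let $p'=p/(p-1)$ and $\Phi(x)=d^{-1/p'}\sum_{i\le d}x(i)$, where $d$ will depend only on $p$ and $N$. Run the method with $S=0$.

Consider the vectors $f\in[-1,2]^d$ with $\sum f_i=0$ that, as functionals on $\ell_p$, annihilate $y_0,\dots,y_{N-1}$ and $x_N$. They form a nonempty polytope. An extreme point $f$ has at most $N+2$ coordinates outside $\{-1,2\}$. Since its coordinates sum to zero, $d/3+O(N)$ of them equal $2$.

Put $u(i)=\operatorname{sgn}(f_i)|f_i|^{1/(p-1)}$ for $i\le d$, and $u(i)=0$ otherwise. With $\mu$ as in (15), we have $\sum_iu(i)=\mu d+O(N)$, where the constant depends only on $p$. For sufficiently large $d$,
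$$|\Phi(u)|\ge\tfrac12|\mu|d^{1/p},\qquad\|u\|\le2^{1/(p-1)}d^{1/p}.$$
Since $f(u)=\|f\|_{p'}\|u\|_p$, the mapping $Sx=f(x)u/f(u)$ is nonexpansive. The point $u/\Phi(u)$ is a solution of norm at most $R_p=2^{p'}/|\mu|$.

The mapping $S$ vanishes at the first $N$ test points, so (M) shows that it produces the same iterate $x_N$. As $Sx_N=0$,
$$\|x_N-Sx_N\|+\|Ax_N\|=\|x_N\|+|\Phi(x_N)-1|\ge1.\qquad\square$$
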